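# The effective dimension of group-wise multiple-index models: a threshold for root-$n$ estimation at almost every index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the coefficients of a group-wise multiple-index model can be estimated at the root-$n$ rate if both the link and the design are unknown. The number of predictors is fixed, and group $l$ contributes $d_l$ indices formed from $q_l$ relevant predictors. The link is nondegenerate and has Hölder smoothness $\beta>1$, and the conditional variance is bounded. On a known cube, the design density is bounded away from zero and has smoothness $\alpha\ge0$, where $\alpha=0$ means merely bounded. We show that the answer is governed by
$$d^*=\sum_l\,(2d_l-q_l)_+ .$$
If $d^*<2(\alpha+\beta)$, a randomized estimator selects the predictors and dimensions consistently and is root-$n$ asymptotically normal, with estimable covariance. This holds for every such design, almost every value of the nonzero coefficients and every such link. If $d^*>2(\alpha+\beta)$, then for every estimator there is a design under which, at almost every coefficient value, some link makes it miss the root-$n$ rate by a power of $n$. The case of equality is left open. In particular, the number of groups may be arbitrary when each has one index and at least two relevant predictors.

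## 1. Introduction

Let $Y$ be a real response and let $X\in\mathbb R^p$ be a vector of predictors, divided into known groups $V_1,\dots,V_g$. The group-wise multiple-index model of Li, Li and Zhu [11] is
$$E(Y\mid X)=f(\mathbf B_1^\top V_1,\dots,\mathbf B_g^\top V_g),\tag{1.1}$$
where $f$ is unknown and $\mathbf B_l$ has $d_l$ linearly independent columns. The column spaces form a group-wise version of the central mean subspace (Cook and Li [2]). A predictor is relevant if its row is nonzero. We write $q_l$ for the number of relevant predictors in group $l$, and put $d=\sum_l d_l$ and $q=\sum_l q_l$.

The link is a function of $d$ variables, and existing root-$n$ results pay for this in one of three ways. Some restrict the design, through the linearity condition (Li [10]) or by taking its density as known (Yuan *et al.* [24]). Others restrict $d$. Minimum average variance estimation (MAVE; Xia *et al.* [23], Xia [22]) and structure adaptation (Hristache *et al.* [7]) cover $d\le3$, and Dalalyan, Juditsky and Spokoiny [3] reach $d=4$ up to logarithms. The rest use higher-order smoothing and let the assumed smoothness grow with $d$ (Ichimura and Lee [8], Xia [22], Ma and Zhu [12]). This agrees with the theory of partially linear models and related functionals, where a total smoothness of half the dimension is the usual requirement (Donald and Newey [4], Robins *et al.* [18, 19]). Aronow and Lopatto [1] give recent results on rough designs in variance estimation.

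Wang, Xu and Zhu [21] added row-wise shrinkage to group-wise MAVE and obtained selection consistency together with the root-$n$ rate. They assume $d\le3$, take root-$n$ consistency of the unpenalized estimator as a condition, and leave standard errors as an open problem. A bound on $d$ is especially restrictive for grouped predictors, because each relevant group brings at least one index. Four relevant gene pathways are already too many. This raises the question of which group structures and sparsity patterns permit root-$n$ inference at all.

An example shows that the answer cannot be read from $d$. Take twenty groups with one index each, a twice differentiable link, and a design density that is only known to be bounded above and below. If each index combines two predictors, we shall see that root-$n$ inference is possible at almost every coefficient value. Now let five of the indices consist of a single predictor. The model has five fewer parameters, yet the same assertion is false for every estimator.

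The reason is that forming an index integrates the design density over $q_l-d_l$ directions. For almost every index, this gains $(q_l-d_l)/2$ derivatives in mean square. The fact is classical in the theory of projections (Marstrand [13], Kaufman [9], Peres and Schlag [15]). Hall and Li [6] used a different property of typical projections, valid as $p\to\infty$, to justify inverse regression. In (1.1) the gains from different groups multiply. The result is mixed smoothness, which can be exploited at a cost that depends on $g$ only through logarithms (Dũng, Temlyakov and Ullrich [5]).

Our two contributions concern the *effective dimension*
$$d^*=\sum_{l=1}^g(2d_l-q_l)_+ .\tag{1.2}$$
Both assume fixed $p$, bounded conditional variance, a nondegenerate link of smoothness $\beta>1$, and a density of smoothness $\alpha\geq 0$ that is bounded below on a known cube.

1. For $d^*<2(\alpha+\beta)$ we construct an estimator that is selection consistent and root-$n$ asymptotically normal, with consistent standard errors. The exceptional coefficient values form a null set that does not depend on the link. The classical projection estimate does not suffice here. Removing the bias requires nonlinear functions of projected densities, and the usual product inequality fails for mixed smoothness (Nguyen and Sickel [14]). We prove a multilinear projection estimate and combine it with a sequence of local polynomial corrections.

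2. For $d^*>2(\alpha+\beta)$ we show that no estimator has this property. The failure occurs at almost every index under a single design, and neither the design nor the link changes with $n$.

Section 2.1 fixes the parametrization, Section 2.2 defines the estimator and Section 2.3 states the theorems. Section 3 contains examples and Section 4 discusses limitations. Conditions and proofs are in the Appendix.

## 2. Methodology

For $\gamma>0$, the space $C^\gamma$ consists of functions with bounded derivatives up to order $\lceil\gamma\rceil-1$, those of top order being Hölder with exponent $\gamma-\lceil\gamma\rceil+1$. By $C^0$ we mean the bounded Borel functions. The *spectrum* of a function is the support of its Fourier transform. We write $K_h(z)=h^{-d}K(z/h)$, and $\operatorname{adj}$ for the adjugate of a matrix. The known cube is $Q=[-1,1]^p$, the design density on it is $\pi$, and observations outside $Q$ are not used.

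### 2.1. A short review

The *structure* of (1.1) consists of the dimensions $d_l$ and the sets of relevant predictors. Groups with $d_l=0$ are allowed and are omitted from the notation. Let $u_l$ be the first $d_l$ relevant predictors of group $l$. Let $w_l$ be the other $q_l-d_l$, which we call *free*. Outside a null set of column spaces, a change of basis puts the indices in the form
$$z_\theta(x)=(u_l+\Theta_l^\top w_l)_{l\le g}\in\mathbb R^d .$$
The entries of the $\Theta_l$ form a vector $\theta\in\mathbb R^m$, where $m=\sum_l d_l(q_l-d_l)$. We assume $m\ge1$. "Almost every" refers to Lebesgue measure on $\mathbb R^m$, so the zeros imposed by grouping and sparsity are held fixed.

Fix a smooth function $\chi$, with $0\le\chi\le1$, that is positive exactly on the interior of $Q$. Let $R_\theta F$ be the density of the image of $F(x)\,dx$ under $z_\theta$. For a free predictor $x_e$, put
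$$D=R_\theta(\chi\pi),\qquad N=R_\theta(\chi\pi x_e),\qquad Z=z_\theta(X).$$
A weight of the form $W(x)=a(z)x_e-b(z)$, with $z=z_\theta(x)$, satisfies
$$E\{\chi(X)W(X)H(Z)\}=\int\nu H,\qquad \nu=aN-bD.\tag{2.1}$$
An estimating equation based on $W$ is therefore insensitive to errors in the link when $\nu$ is small. The choice $(a,b)=(D,N)$ gives $\nu=0$; this is density weighting, as in Powell, Stock and Stoker [16]. We need a substitute that can be estimated without bias and with small variance.

### 2.2. Balanced group-wise estimation

Suppose that $d^*<2(\alpha+\beta)$, so that $\varrho=(d^*/2-\alpha)_+<\beta$. Fix $\beta'$ with $\max(1,\varrho)<\beta'<\beta$, and set
$$c_0=\frac{1-1/\beta}{2(p+2)^2},\qquad c_1=\frac{c_0}2\min\Big(1-\frac{\beta'}\beta,\ \beta-1\Big).$$
Choose $\eta>0$ such that
$$\eta\,\{2\varrho+3+(d+1)\lceil\beta'\rceil\}<\min\{c_1,\ (1-\varrho/\beta')/2\},\tag{2.2}$$
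and put
$$I=\lceil1/(2\beta'\eta)\rceil+1,\qquad s=\lceil1/\eta\rceil+dI,\qquad h_i=n^{-i\eta},\qquad M=n^{1-\eta}.$$
In $h_i$ and $M$, the number $n$ is rounded down to a power of two.

Let $\varphi_l$ be a real Schwartz function on $\mathbb R^{d_l}$ whose Fourier transform equals 1 for $|\xi|\le1$ and 0 for $|\xi|\ge2$. For an integer $j$, let $S^l_j$ be convolution in the $l$th block with $2^{jd_l}\varphi_l(2^j\cdot)$. Put $\Delta^l_0=S^l_0$, $\Delta^l_j=S^l_j-S^l_{j-1}$ for $j\geq1$, and $\Delta_{\mathbf j}=\prod_l\Delta^l_{j_l}$. Let $\Pi$ be the kernel of the hyperbolic cross filter
$$\sum_{\mathbf j:\ \sum_l d_lj_l\le\log_2M}\Delta_{\mathbf j}.$$

Let $K$ be a Schwartz probability density on $\mathbb R^d$ with spectrum in the unit ball. Let $\phi=(\phi_1,\dots,\phi_\ell)^\top$, with $\phi_1=1$, be an orthonormal basis in $L^2(K)$ of the polynomials of degree less than $s$. The local moments of a function $H$ are
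$$\mathcal M_iH(y)=\int (K\phi)_{h_i}(z-y)H(z)\,dz,\qquad \mathcal G_iH(y)=\int (K\phi\phi^\top)_{h_i}(z-y)H(z)\,dz .$$

**Definition 2.1.** Start from $(a_{I+1},b_{I+1})=(1,0)$ and write $\nu_i=a_iN-b_iD$. For $i=I,\dots,1$, let
$$\mathbf G_i=\mathcal G_i(\Pi*D),\qquad \mathbf m_i=\mathcal M_i(\Pi*\nu_{i+1}),$$
$$A_i(z)=\int K_{h_i}(z-y)\det\mathbf G_i(y)\,dy,\qquad B_i(z)=\int (K\phi)_{h_i}(z-y)^\top\operatorname{adj}\mathbf G_i(y)\,\mathbf m_i(y)\,dy,$$
$$a_i=A_ia_{i+1},\qquad b_i=A_ib_{i+1}+B_i .$$
The *balancing weight* for $x_e$ at $\theta$ is $W_e(x)=a_1(z)x_e-b_1(z)$, where $z=z_\theta(x)$.

Each step takes a local polynomial residual and clears its denominator. The steps run from the smallest bandwidth to the largest. Observe that
$$\begin{aligned}\Pi*D(z)&=E\{\chi(X)\Pi(z-Z)\},\\ \Pi*\nu_i(z)&=E[\chi(X)\Pi(z-Z)\{a_i(Z)X_e-b_i(Z)\}].\end{aligned}\tag{2.3}$$
Hence $W_e(x)$ is the expectation of a known function of a fixed number of independent copies of $X$. Let $\hat W_e(x)$ be the corresponding U-statistic. The use of higher-order U-statistics to remove bias follows Robins *et al.* [18].

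**Definition 2.2.** Fix $\tau>0$ and let $k^*=\lceil1/c_1\rceil+1$. Set aside $2k^*$ disjoint blocks of $n'=\lfloor n/\log n\rfloor$ observations.

1. *Selection.* On the first block, let $\hat\mu$ be the least squares fit over the ball of radius $\log n$ in $C^\beta(Q)$. Form the outer products of gradients $\hat\Sigma_l=\int_Q\nabla_{V_l}\hat\mu\,\nabla_{V_l}\hat\mu^\top dx$, as in [23]. Estimate $d_l$ by the number of eigenvalues above $1/\log n$, and retain the predictors whose diagonal entries exceed $1/\log n$. All later steps use this structure.

2. *Initial values.* Let $\hat\theta_0$ have blocks $\hat\Sigma_{l,wu}\hat\Sigma_{l,uu}^{-1}$. Let $\hat f$ minimize $\sup_Q|H\circ z_{\hat\theta_0}-\hat\mu|$ over $\|H\|_{C^\beta(\mathbb R^d)}\le\log n$, and put $\tilde f=K_{h_1}*\hat f$. Let $\hat D(z)$ be the average of $\chi(X)K_{h_1}\{z-z_{\hat\theta_0}(X)\}$ over the first block.

3. *Updates.* For $k=1,\dots,k^*$, draw $\vartheta$ uniformly from the ball with centre $\hat\theta_{k-1}$ and radius
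$$\rho_k=\max\{n^{-c_0-(k-1)c_1/2},\ n^{-(1-c_1)/2}\}.$$
Compute the $\hat W_e$ at $\vartheta$ from a new block. For the coefficient of $x_e$ in the index $z_t$, put
$$\hat\psi_{et}(x)=\chi(x)\hat W_e(x)\frac{\partial_t\tilde f(z)}{\hat D(z)^{\ell I}+\tau},\qquad z=z_\vartheta(x).$$
Let $\mathbb P$ be the average over another new block, or over all remaining observations if $k=k^*$. Set
$$\hat{\mathbf J}=\mathbb P\big[\hat\psi\,\{\partial_\vartheta\hat f(z_\vartheta(X))\}^\top\big],\qquad \hat\theta_k=\vartheta+\hat{\mathbf J}^{-1}\mathbb P\big[\hat\psi\,\{Y-\hat f(z_\vartheta(X))\}\big].$$

The *balanced group-wise estimator* is $\hat\theta=\hat\theta_{k^*}$. At the last update we also compute $\hat{\boldsymbol\Omega}=\mathbb P[\hat\psi\hat\psi^\top\{Y-\hat f(z_\vartheta(X))\}^2]$.

Measurable minimizers up to an error of $1/n$ suffice, and the output is arbitrary if some step is undefined. The random perturbation resembles Le Cam's discretization of an initial estimator. Its purpose here is to avoid the few directions in which the projected design is rough.

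### 2.3. Asymptotic theory

Conditions (A1)–(A3) in the Appendix require that $\pi\in C^\alpha(Q)$ be bounded below, that $f\in C^\beta$ with $\beta>1$, that the conditional variance be bounded, and that no $d_l$ can be reduced. At the true $\theta$, let $\varepsilon=Y-f(Z)$ and $\dot f=\partial_\theta f(z_\theta(X))$. Define
$$\psi=\chi(X)\frac{D(Z)^{\ell I}}{D(Z)^{\ell I}+\tau}\Big\{\dot f-\frac{E(\chi\dot f\mid Z)}{E(\chi\mid Z)}\Big\},\qquad \mathbf J=E(\psi\dot f^\top),\qquad \boldsymbol\Omega=E(\psi\psi^\top\varepsilon^2).$$

**Theorem 2.1.** *Fix $\alpha\geq0$, $\beta>1$ and a structure with $d^*<2(\alpha+\beta)$. For every design satisfying (A1) there is a null set $\mathcal N\subset\mathbb R^m$ such that, for every $\theta\notin\mathcal N$ and every link and error distribution satisfying (A2)–(A3):*

1. *the relevant predictors and all the $d_l$ are selected correctly with probability tending to one;*
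2. *$\mathbf J$ is positive definite and $\sqrt n(\hat\theta-\theta)\to N(0,\mathbf J^{-1}\boldsymbol\Omega\mathbf J^{-1})$ in distribution;*
3. *$\hat{\mathbf J}^{-1}\hat{\boldsymbol\Omega}\hat{\mathbf J}^{-\top}\to\mathbf J^{-1}\boldsymbol\Omega\mathbf J^{-1}$ in probability.*

A group with $q_l\ge2d_l$ contributes nothing to $d^*$, which gives the following special case.

**Corollary 2.1.** *Suppose that $q_l\ge2d_l$ for every $l$. Then the conclusions of Theorem 2.1 hold with $\alpha=0$ and any $\beta>1$, however large the fixed numbers $g$ and $d$ are.*

We next show that the threshold cannot be raised. For a set $\mathcal T$ of groups, let $d_{\mathcal T}=\sum_{l\in\mathcal T}d_l$ and $q_{\mathcal T}=\sum_{l\in\mathcal T}q_l$. Put
$$\gamma=\max\Big\{\frac14,\ 1-\max_{\mathcal T}\frac{d_{\mathcal T}}{q_{\mathcal T}+2(\alpha+\beta)}\Big\}.$$
Then $\gamma<1/2$ exactly when $d^*>2(\alpha+\beta)$.

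**Theorem 2.2.** *Fix $\alpha\ge0$, $\beta>1$ and a structure. Let $\tilde\theta_n$ be any sequence of estimators, which may be randomized and may use the true structure.*

1. *Suppose that $d^*>2(\alpha+\beta)$, and let $\gamma<\gamma'<1/2$. There is a density $\pi\in C^\alpha(Q)$, within a factor two of the uniform density, with the following property. For almost every $\theta$ there is a link satisfying (A2)–(A3), with $Y\in\{-1,1\}$, such that*
$$\limsup_{n\to\infty}P(|\tilde\theta_n-\theta|>n^{-\gamma'})=1.\tag{2.4}$$
2. *Suppose only that $d>2(\alpha+\beta)$. Then the same conclusion holds for some $\gamma'<1/2$ if the density is also allowed to depend on $\theta$.*

**Remarks.**

1. Part (2) of Theorem 2.2 is the analogue of the smoothness requirement in Robins *et al.* [19]. We include it to show that the null set in Theorem 2.1 cannot be removed when $d^*<2(\alpha+\beta)<d$.

2. Suppose that $X$ is supported on $Q$ and $\operatorname{var}(Y\mid X)=\sigma^2$. Let $\tau\downarrow0$ and then $\chi\uparrow1$ on the interior of $Q$. By bounded convergence, the covariance in Theorem 2.1 tends to $\sigma^2\{E\operatorname{cov}(\dot f\mid Z)\}^{-1}$. This is the usual semiparametric efficiency bound under homoscedasticity; compare [12].

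3. Without grouping, $d^*=(2d-q)_+$, which is never larger than (1.2). There is no conflict between the two cases, because block diagonal bases form a null set in the ungrouped model. For the same reason, an almost-everywhere theorem for $g=1$ gives no information about grouped predictors.

## 3. Examples

Table 1 evaluates the threshold for several structures. The first row extends Example 3.3 of Wang, Xu and Zhu [21] from three groups to any number. The last column uses the orders of smoothness assumed in that paper, namely two derivatives for the density and four for the link.

**Table 1.** Is root-$n$ estimation possible for every design, almost every index and every link satisfying (A1)–(A3)? A group is described by $(d_l,q_l)$.

| Structure | $d$ | $d^*$ | $\alpha=0,\ \beta=2$ | $\alpha=2,\ \beta=4$ |
|---|---|---|---|---|
| $g$ groups $(1,2)$ | $g$ | $0$ | yes | yes |
| $g$ groups $(2,4)$ | $2g$ | $0$ | yes | yes |
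| $g$ groups $(2,3)$ | $2g$ | $g$ | yes if $g\le3$, no if $g\ge5$ | yes if $g\le11$, no if $g\ge13$ |
| 15 groups $(1,2)$ and 5 groups $(1,1)$ | $20$ | $5$ | no | yes |
| 1 group $(1,7)$ and 5 groups $(1,1)$ | $6$ | $5$ | no | yes |
| 1 group $(6,12)$ | $6$ | $0$ | yes | yes |

The fourth row is the example of Section 1, for which $\gamma=4/9$ when $\alpha=0$ and $\beta=2$. The last two rows have the same $d$ and $q$. They show that spare predictors in one group cannot compensate for a shortage in another.

## 4. Discussion

Theorems 2.1 and 2.2 decide the question of Section 1, at almost every index, except when $d^*=2(\alpha+\beta)$. Our upper bound loses small powers of $n$ and does not reach that case. We also do not claim that $\gamma$ is the exact exponent above the threshold.

The estimator is intended to establish what is possible. It uses the orders $\alpha$ and $\beta$, its U-statistics have very high order, and we have not studied it numerically. As in [21], the asymptotics are for a fixed distribution and fixed $p$. It remains open how much of the range $d^*<2(\alpha+\beta)$ is reached by shrinkage group-wise MAVE itself.

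## Appendix

The conditions are as follows.

- **(A1)** On $Q$, the law of $X$ has a density $\pi\in C^\alpha(Q)$, with $\alpha\ge0$ and $\inf_Q\pi>0$.
- **(A2)** On $Q$, $E(Y\mid X=x)=f(z_\theta(x))$ with $f\in C^\beta(\mathbb R^d)$ and $\beta>1$, and $E(Y^2\mid X=x)$ is bounded.
- **(A3)** For each $l$, the $d_l$ partial derivatives of $f$ in the indices of group $l$ are linearly independent functions on $z_\theta(Q)$.

Below, $C$ denotes a constant and $L$ a quantity of the form $C(\log n)^C$. Both may change from line to line, and may depend on a bounded set $\mathcal O$ in which $\theta$ varies. Put $r_l=(q_l-d_l)/2$ and $|\mathbf j|=\max_lj_l$. Note that $\|\Pi\|_1\le L$ and $\|\Pi\|_\infty\le LM$.

We use two standard facts about a convex body that contains, and is contained in, balls of fixed radii. First,
$$\|H\|_{C^{b}}\le C\|H\|_\infty^{1-b/\beta}\|H\|_{C^\beta}^{b/\beta},\qquad 0<b<\beta.$$
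Second, $H$ extends to the whole space with its $C^b$ norm increased by at most a constant factor (Stein [20], Chapter VI).

After the irrelevant predictors are integrated out,
$$R_\theta F(z)=\int F(z-\Theta^\top w,w)\,dw,\qquad \Theta=\textstyle\bigoplus_l\Theta_l .$$
All functions of $(u,w)$ below vanish unless $w\in[-1,1]^{q-d}$. Translations and convolutions in $u$ commute with $R_\theta$.

**Lemma A.1.** *Let $F_1,\dots,F_k$ be Borel functions with $\sup_w\|F_i(\cdot,w)\|_{C^\alpha}\le1$. Suppose that each vanishes unless $u$ lies in some cube of side 2. Then, with $C$ independent of $\mathbf j$ and of the $F_i$,*
$$\Big(\int_{\mathcal O}\Big\|\Delta_{\mathbf j}\prod_{i=1}^kR_\theta F_i\Big\|_2^2\,d\theta\Big)^{1/2}\le C(1+|\mathbf j|)^{gk}\,2^{-\sum_lr_lj_l-\alpha|\mathbf j|}.$$

**Proof.** *Step I: one group.* Let $R^l$ map $G(u_l,w_l)$ to the function
$$(z_l,\Theta_l)\mapsto\int G(z_l-\Theta_l^\top w_l,w_l)\,dw_l,$$
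with $\Theta_l$ restricted to any unit cube. By the Cauchy–Schwarz inequality, $R^l$ is bounded between the $L^2$ spaces. The Fourier transform of $R^lG$ in $z_l$ is $\hat G(\xi,\Theta_l\xi)$. When $\Theta_l$ is uniform on the cube, $\Theta_l\xi$ has density at most $C|\xi|^{-2r_l}$. Plancherel's theorem therefore gives the classical bound
$$\|R^l(\mathrm{Id}-S^l_{j-2})\|_{L^2\to L^2}\le C2^{-r_lj},\qquad j\ge1.\tag{A.1}$$
If $r_l=0$, then $R^l$ is the identity and (A.1) is trivial.

*Step II: local averages.* Let $\mathcal S$ be a set of groups, and let $0\le v_l'<v_l$ be integers for $l\in\mathcal S$. Let $G$ be bounded, with $S^l_{v_l-2}G=0$ for $l\in\mathcal S$. Fix $(z_l,\Theta_l)$ for $l\notin\mathcal S$, and average over $(z_l,\Theta_l)$ in any cube of side $2^{-v_l'}$ for each $l\in\mathcal S$. We claim that
$$\operatorname{ave}|R_\theta G(z)|^2\le C\|G\|_\infty^2\prod_{l\in\mathcal S}2^{-2r_l(v_l-v_l')}.\tag{A.2}$$

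Integrating first in the groups outside $\mathcal S$, we may assume that $\mathcal S$ contains all groups. Let $(z^0_l,\Theta^0_l)$ be the lower corners of the cubes, and replace $G$ by
$$G\big((z_l^0-\Theta_l^{0\top}w_l+2^{-v_l'}u_l)_l,\ w\big).$$
This reduces the claim to $v_l'=0$ and unit cubes at the origin.

For $y_l\in\mathbb Z^{d_l}$, restrict $R^l(\mathrm{Id}-S^l_{v_l-2})$ to inputs supported in $u_l\in y_l+[0,1)^{d_l}$, and restrict its output to the unit cube. The norm of this operator is at most $C2^{-r_lv_l}(1+|y_l|)^{-d_l-1}$. For bounded $y_l$ this is (A.1). For large $y_l$ the identity term vanishes, and the bound follows from the rapid decay of $\varphi_l$.

The norm of a tensor product of Hilbert space operators is the product of the norms. Write $G=\prod_l(\mathrm{Id}-S^l_{v_l-2})G$, cut the $G$ on the right into unit cubes in $u$, and sum over $y\in\mathbb Z^d$. This proves (A.2).

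*Step III: products.* Let $J_l=(j_l-C_0)_+$, where $C_0$ is an integer with $2^{C_0-1}>k$. In group $l$ write $\mathrm{Id}=\sum_{v=0}^{J_l}T^l_v$, where $T^l_v=\Delta^l_v$ for $v<J_l$ and $T^l_{J_l}$ is the remainder. This expands $\prod_iR_\theta F_i$ into at most $(1+|\mathbf j|)^{gk}$ terms $\prod_iR_\theta G_i$, with $G_i=\prod_lT^l_{v_{il}}F_i$. The pieces have three properties:

- (a) $\|G_i\|_\infty+\|G_i\|_2\le C2^{-\alpha|\mathbf v_i|}$, by Taylor's formula and the vanishing moments of $T^l_v$ for $v\geq1$;
- (b) $S^l_{v_{il}-2}G_i=0$ if $v_{il}\ge1$;
- (c) the spectrum of $G_i$ in $u_l$ lies in $|\xi_l|\le2^{v_{il}+1}$ if $v_{il}<J_l$.

By (c), $\Delta_{\mathbf j}$ annihilates a term unless $\max_iv_{il}=J_l$ for every $l$.

Let $\omega(\theta)$ be a real Schwartz function with compact spectrum and $\omega\ge1$ on $\mathcal O$. Put $\Psi_t=\omega^2\prod_{i\le t}(R_\theta G_i)^2$. It suffices to show that, for $t=1,\dots,k$,
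$$\iint\Psi_t\,dz\,d\theta\le C\prod_{i\le t}2^{-2\alpha|\mathbf v_i|}\prod_l2^{-2r_l\max_{i\le t}v_{il}}.\tag{A.3}$$
For $t=1$ this follows from (a), (b) and the tensor product of the bounds in Step I, summed over unit cubes in $\theta$.

For $t>1$, put $v_l'=\max_{i<t}v_{il}$ and $\mathcal S=\{l:v_{tl}>v_l'\}$. If $l\in\mathcal S$, then $v_l'<J_l$. Since $w$ is bounded, (c) shows that for $i<t$ the function $G_i(z-\Theta^\top w,w)$ has spectrum in a ball of radius $C2^{v_l'}$, *jointly in $(z_l,\Theta_l)$*. The same is then true of $\Psi_{t-1}$.

Consequently $\Psi_{t-1}=\Psi_{t-1}*\Gamma$ in the variables of the groups in $\mathcal S$. Here $\Gamma$ is a product of fixed even Schwartz kernels, dilated to the scales $2^{-v_l'}$ with their $L^1$ norms preserved. Because $\Psi_{t-1}\ge0$,
$$\iint\Psi_t\le\big\||\Gamma|*(R_\theta G_t)^2\big\|_\infty\iint\Psi_{t-1}.$$
By (A.2), (a) and (b), the supremum is at most $C2^{-2\alpha|\mathbf v_t|}\prod_{l\in\mathcal S}2^{-2r_l(v_{tl}-v_l')}$. This proves (A.3) by induction. ∎

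In the next lemma $n$ is a power of two. Define
$$\delta_i(\theta)=\|\mathcal G_i(D-\Pi*D)\|_2+\|\mathcal M_i(\nu_{i+1}-\Pi*\nu_{i+1})\|_2,\qquad \bar\delta_i=n^{-1/2+2\eta}h_i^{-\varrho}.$$
The $\bar\delta_i$ are nondecreasing in $i$. Since $I\eta\le1/(2\beta')+2\eta$, condition (2.2) shows that $\bar\delta_I$ is a negative power of $n$. Let $\mathcal E_n$ be the set of $\theta$ such that $\delta_i(\theta)>\bar\delta_i$ for some $i$ and some free predictor.

**Lemma A.2.** *Assume (A1) and $d^*<2(\alpha+\beta)$.*

1. *The set $\mathcal E_n\cap\mathcal O$ has measure at most $Ln^{-3\eta}$.*
2. *For $\theta\in\mathcal O\setminus\mathcal E_n$ and all $H\in C^{\beta'}(\mathbb R^d)$,*
$$\Big|\int\nu_1H\Big|\le Ln^{-1/2+(2\varrho+2)\eta}\|H\|_{C^{\beta'}}.$$
3. *If $\theta_n\notin\mathcal E_n$ and $\theta_n\to\theta$, then the weight $W_e$ at $\theta_n$ converges in $L^2(Q)$ to $D^{\ell I}x_e-D^{\ell I-1}N$. Here $D$ and $N$ are taken at $\theta$ and evaluated at $z_\theta(x)$.*

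**Proof.** *Step I: the exceptional set.* Each $\nu_i$ is obtained from $D$ and $N$ by a fixed number of sums, products and convolutions. The convolution kernels do not depend on $\theta$ and have $L^1$ norm at most $L$. Thus $\nu_i$ is a mixture, of total variation at most $L$, of products of boundedly many translates of $D$ and $N$. By Minkowski's inequality, the bound of Lemma A.1 holds for $\nu_i$ with an extra factor $L$.

The kernels of $\mathcal G_i$ and $\mathcal M_i$ have spectrum in $|\xi|\le1/h_i$. Hence $\delta_i$ involves only those $\Delta_{\mathbf j}$ with $2^{|\mathbf j|}\le2/h_i$ and $\sum_l d_lj_l>\log_2M$. There are at most $L$ of them, and each satisfies
$$\sum_lr_lj_l+\alpha|\mathbf j|=\frac12\sum_ld_lj_l-\frac12\sum_l(2d_l-q_l)j_l+\alpha|\mathbf j|\ \ge\ \frac12\log_2M-\varrho|\mathbf j|.$$
This is where $d^*$ enters. We obtain $\|\delta_i\|_{L^2(\mathcal O)}\le LM^{-1/2}h_i^{-\varrho}$, and Chebyshev's inequality gives (1).

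*Step II: one correction.* Let $\theta\in\mathcal O\setminus\mathcal E_n$. All functions of $z$ or $y$ in Definition 2.1 are bounded by $L$. The functions $D$, $N$ and $\nu_i$ are supported in a fixed ball, and $\|A_i\|_{C^s}\le Lh_i^{-s}$.

Define $A_i^\circ$ and $B_i^\circ$ like $A_i$ and $B_i$, but from $\mathbf G_i^\circ=\mathcal G_iD$ and $\mathbf m_i^\circ=\mathcal M_i\nu_{i+1}$. We have $\nu_i=A_i\nu_{i+1}-B_iD$, and we put $\nu_i^\circ=A_i^\circ\nu_{i+1}-B_i^\circ D$. Determinants and adjugates are polynomials, so
$$\|A_i-A_i^\circ\|_2+\|B_i-B_i^\circ\|_2+\|\nu_i-\nu_i^\circ\|_2\le L\bar\delta_i.\tag{A.4}$$

The function $\nu_i^\circ(z)$ is the integral over $y$ of
$$K_{h_i}(z-y)\Big\{\det\mathbf G_i^\circ(y)\,\nu_{i+1}(z)-\phi\Big(\frac{z-y}{h_i}\Big)^{\!\top}\operatorname{adj}\mathbf G_i^\circ(y)\,\mathbf m_i^\circ(y)\,D(z)\Big\}.$$
For each $y$ this is orthogonal to all polynomials in $z$ of degree less than $s$, because $\mathbf G\operatorname{adj}\mathbf G=(\det\mathbf G)\,\mathrm{Id}$. Subtracting the Taylor polynomial of $H$ at $y$ gives
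$$\Big|\int\nu_i^\circ H\Big|\le Lh_i^s\|H\|_{C^s}.\tag{A.5}$$

For $i<I$, (A.5) and the choice of $s$ imply
$$\|\mathcal M_i\nu_{i+1}^\circ\|_\infty\le Lh_{i+1}^sh_i^{-s-d}\le L/n.$$
Since $\mathbf m_i=\Pi*\mathcal M_i\nu_{i+1}$, this and (A.4) show that, on any fixed ball,
$$\|B_i\|_{L^2}\le L\bar\delta_{i+1},\qquad i<I.\tag{A.6}$$

*Step III: all corrections.* For $0\le i<I$, the recursion gives
$$\nu_1=A_1\cdots A_i\,\nu_{i+1}-\sum_{j\le i}A_1\cdots A_{j-1}B_jD .$$
By (A.4) and (A.6), $\nu_1$ differs from $A_1\cdots A_i\nu_{i+1}^\circ$ by at most $L\bar\delta_{i+1}$ in $L^1$. Suppose that $H_i$ is bounded with spectrum in $|\xi|\le C/h_i$. Bernstein's inequality gives $\|A_1\cdots A_iH_i\|_{C^s}\le Lh_i^{-s}\|H_i\|_\infty$, so (A.5) yields
$$\Big|\int\nu_1H_i\Big|\le L\bar\delta_{i+1}\|H_i\|_\infty.\tag{A.7}$$

Let $\varphi=\bigotimes_l\varphi_l$. Split $H$ into $H_0=\varphi*H$, the terms $H_i=(\varphi_{h_i}-\varphi_{h_{i-1}})*H$ for $1\le i<I$, and a remainder. If $\|H\|_{C^{\beta'}}\le1$, their supremum norms are at most $C$, $Ch_{i-1}^{\beta'}$ and $Ch_{I-1}^{\beta'}\le Cn^{-1/2}$, respectively. Because $\beta'>\varrho$, summing (A.7) gives (2).

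*Step IV: the limit.* By (A.4) and (A.6), $W_e$ is within $L\bar\delta_I=o(1)$, in $L^2(Q)$, of
$$A_1^\circ\cdots A_{I-1}^\circ(A_I^\circ x_e-B_I^\circ).$$
These factors do not involve $\Pi$ and are bounded by $C$. Translation is continuous in $L^2$, so $D$ and $N$ depend continuously on $\theta$ in $L^2$.

All the bandwidths tend to zero and $\phi$ is orthonormal. Hence $\mathbf G_i^\circ\to D\,\mathrm{Id}$ and $\mathbf m_I^\circ\to(N,0,\dots,0)^\top$ in $L^2$. It follows that $A_i^\circ\to D^\ell$ and $B_I^\circ\to D^{\ell-1}N$ in $L^2$. Finally, $\|H\circ z_\vartheta\|_{L^2(Q)}\le C\|H\|_2$ for every $\vartheta$. Approximation by continuous functions therefore lets us replace $z_{\theta_n}$ by $z_\theta$, which proves (3). ∎

**Lemma A.3.** *Assume (A1), and compute $\hat W_e$ at $\theta\in\mathcal O$ from $n'$ observations. Then $\sup_{x\in Q}E|\hat W_e(x)-W_e(x)|^2\le Ln^{-\eta}$. Moreover, for every bounded $H$,*
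$$E\Big\{\int\chi\pi\,(\hat W_e-W_e)\,H\circ z_\theta\,dx\Big\}^2\le L\|H\|_\infty^2/n.$$

**Proof.** By (2.3) and induction, $a_1(z_0)$ and $b_1(z_0)$ are mixtures, of bounded total variation, of expectations of products
$$\Gamma=\prod_{i=1}^k\Pi(Z_{j(i)}-Z_i-y_i)\,\chi_i(X_i).$$
Here $k$ is bounded, $Z_0=z_0$, $j(i)<i$, the $y_i$ are shifts and $|\chi_i|\le\chi$. The factors correspond to the edges of a tree on $\{0,\dots,k\}$. It suffices to treat one such product.

Hoeffding's variance formula bounds the variance of its U-statistic by
$$C\sum_{S\ne\emptyset}(n')^{-|S|}E\Gamma_S^2,\qquad \Gamma_S=E(\Gamma\mid X_i,\ i\in S).$$
Integrate from the leaves towards the root, using $\|D\|_\infty\le C$ and $\|\Pi\|_1\le L$. This gives $E|\Gamma|\le L$. If we first bound the edge from each vertex of $S$ to its parent by $LM$, the same argument gives $\|\Gamma_S\|_\infty\le LM^{|S|}$. Thus $E\Gamma_S^2\le LM^{|S|}$, and the first claim follows.

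For the second claim, $z_0$ is integrated against $NH$ or $DH$. Root the tree at a vertex of $S$ instead of at 0. Only $|S|-1$ edges then need the supremum bound. The variance is therefore at most $L\|H\|_\infty^2\sum_{j=1}^k(n')^{-j}M^{j-1}\le L\|H\|_\infty^2/n$. ∎

**Proof of Theorem 2.1.** Step I defines the null set, Step II treats the initial values, Step III expands one update and Step IV concludes. For general $n$, the set $\mathcal E_n$ refers to $n$ rounded down to a power of two.

*Step I.* By Lemma A.2(1), the sum of $n^\eta1_{\mathcal E_n}$ over powers of two is locally integrable. By Lebesgue's differentiation theorem, for almost every $\theta$ its averages over the balls $B(\theta,\rho)$, $\rho\le1$, are bounded. For such $\theta$,
$$|\mathcal E_n\cap B(\theta,\rho)|\le C_\theta\,n^{-\eta}\,|B(\theta,\rho)|\qquad\text{for all }n\text{ and }\rho\le1.\tag{A.8}$$
Let $\mathcal N$ consist of the remaining $\theta$, together with those for which some $\Theta_l$ has a zero row. This set does not depend on the link or the errors. Fix $\theta\notin\mathcal N$.

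*Step II.* Let $\mu=f\circ z_\theta$, and let $\mathbb P_0$ be the average over the first block. For large $n$, the least squares property gives
$$\mathbb P_01_Q(\hat\mu-\mu)^2\le2\,\mathbb P_01_Q\varepsilon(\hat\mu-\mu)+1/n.$$
Approximate any $H$ with $\|H\|_{C^1}\le L$ by constants on cubes of side $\delta$. For $\xi=1$ or $\xi=\varepsilon$, this shows that
$$\sup_H|(\mathbb P_0-E)1_Q\xi H|=O_P[L\{\delta+(n\delta^p)^{-1/2}\}].$$
Taking $\delta=n^{-1/(p+2)}$ and using $\inf\pi>0$, we get $\|\hat\mu-\mu\|_{L^2(Q)}^2=O_P(Ln^{-1/(p+2)})$.

Such functions $H$ satisfy $\|H\|_\infty^{p+2}\le L\|H\|_2^2$. Interpolation then gives $\|\hat\mu-\mu\|_{C^1}=O_P(Ln^{-2c_0})$. Hence $\hat\Sigma_l$ converges at this rate to
$$\mathbf B_l\Big\{\int_Q(\nabla_lf\,\nabla_lf^\top)(z_\theta(x))\,dx\Big\}\mathbf B_l^\top,$$
where $\nabla_l$ is the gradient in the indices of group $l$. The middle factor is positive definite by (A3). This proves (1) and shows that $|\hat\theta_0-\theta|=o_P(n^{-c_0})$. From now on we work with the true structure.

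Let $|\vartheta-\theta|\le2n^{-c_0}$. By the definition of $\hat f$, with probability tending to one we have $|\hat f-f|\le Ln^{-c_0}$ on $z_\vartheta(Q)$ for all such $\vartheta$. Interpolation gives
$$\|\hat f-f\|_{C^{\beta'}(z_\vartheta(Q))}\le n^{-c_1}.\tag{A.9}$$
Direct differentiation gives
$$\|\nabla\tilde f\|_{C^{\beta'}}\le Ln^\eta,\qquad \|(\hat D^{\ell I}+\tau)^{-1}\|_{C^{\beta'}}\le Cn^{\eta(d+1)\lceil\beta'\rceil}.\tag{A.10}$$
The second bound uses the fact that $y\mapsto(y^{\ell I}+\tau)^{-1}$ has bounded derivatives on $[0,\infty)$.

We also have $\|\nabla\tilde f-\nabla\hat f\|_\infty\to0$. Replacing $\hat\theta_0$ by $\theta$ changes $\hat D$ uniformly by $O_P(n^{\eta(d+1)-c_0})=o_P(1)$. Since $n'h_1^d\to\infty$, it follows that $\hat D\to D$ locally in $L^2$, in probability.

*Step III.* Suppose that $|\hat\theta_{k-1}-\theta|=o_P(\rho_k)$, as is true for $k=1$. On the event $|\hat\theta_{k-1}-\theta|\le\rho_k$, the point $\vartheta$ is uniform on a ball of radius $\rho_k$ inside $B(\theta,2\rho_k)$. By (A.8), $P(\vartheta\in\mathcal E_n)\to0$. Lemmas A.2(3) and A.3, with Step II, now show that $\|\hat\psi-\psi\|_{L^2(Q)}=o_P(1)$. The average $\mathbb P$ uses new observations, so $\hat{\mathbf J}\to\mathbf J$ in probability.

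The matrix $\mathbf J$ is a positively weighted conditional covariance of $\dot f$ given $Z$. Suppose that it vanishes in a direction $(\Xi_1,\dots,\Xi_g)$. Then $\sum_lw_l^\top\Xi_l\nabla_lf(z)$ is almost everywhere a function of $z$ alone. Since $(z,w)$ ranges over an open set, $\Xi_l\nabla_lf=0$ on $z_\theta(Q)$. Condition (A3) forces $\Xi_l=0$ for all $l$, so $\mathbf J$ is positive definite.

Taylor's formula and (A.9) give
$$\hat\theta_k-\theta=\hat{\mathbf J}^{-1}\big[\mathbb P(\hat\psi\varepsilon)+\mathbb P\{\hat\psi\cdot(f-\hat f)\circ z_\vartheta\}\big]+O_P(n^{-c_1}\rho_k).\tag{A.11}$$
To bound the second average, put
$$H=\frac{(f-\hat f)\,\partial_t\tilde f}{\hat D^{\ell I}+\tau},$$
extended from $z_\vartheta(Q)$ to $\mathbb R^d$. This function is determined before the two blocks of the current update are used. Coordinate $(e,t)$ of the average is the sum of three terms:

- The fluctuation of $\mathbb P(\chi\hat W_e\,H\circ z_\vartheta)$ about its conditional mean. By Chebyshev's inequality this is $O_P(Ln^{-1/2-c_1})$.
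- The integral $\int\chi\pi(\hat W_e-W_e)H\circ z_\vartheta$. By Lemma A.3 this is also $O_P(Ln^{-1/2-c_1})$.
- The integral $\int\nu_1H$ from (2.1). By Lemma A.2(2), (A.9), (A.10) and (2.2), this is $o_P(n^{-1/2})$.

The second average in (A.11) is therefore $o_P(n^{-1/2})$. Consequently
$$|\hat\theta_k-\theta|=O_P(Ln^{-1/2}+n^{-c_1}\rho_k)=o_P(\rho_{k+1}),$$
and the induction continues.

*Step IV.* At the last update, $n^{-c_1}\rho_{k^*}=o(n^{-1/2})$ and $\mathbb P$ uses $n\{1+o(1)\}$ observations. Since $E(\varepsilon\mid X)=0$ and the conditional variance is bounded, $\mathbb P\{(\hat\psi-\psi)\varepsilon\}=o_P(n^{-1/2})$. Thus
$$\hat\theta-\theta=\mathbf J^{-1}\mathbb P(\psi\varepsilon)+o_P(n^{-1/2}),$$
which proves (2). Markov's inequality gives $\mathbb P|\hat\psi\{Y-\hat f(z_\vartheta(X))\}-\psi\varepsilon|^2=o_P(1)$. Together with the law of large numbers, this proves (3). ∎

**Proof of Theorem 2.2.** We compare mixtures over random signs, as in Robins *et al.* [19], and superpose scales, as in Ritov and Bickel [17]. The additional requirement is that the design be drawn without reference to $\theta$.

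*Step I: the prior.* Label the coordinates so that $\theta_1$ is the coefficient of a free predictor $x_e$ in the index $z_1$. Let $\mathcal T$ attain the maximum in the definition of $\gamma$. Write $x_{\mathcal T}$ for the relevant predictors of these groups and $z^{\mathcal T}$ for their indices. Put
$$r=(q_{\mathcal T}-d_{\mathcal T})/2,\qquad v=\alpha+\beta+q_{\mathcal T}/2<d_{\mathcal T}.$$
Since $\gamma=\max\{1/4,(\alpha+\beta+r)/v\}$, we can choose $\kappa>0$ with
$$v/4<\alpha+\beta+r+2\kappa<\gamma'v.$$

To a small scale $\epsilon$ attach
$$n=\lfloor\epsilon^{-v}\rfloor,\qquad a=\epsilon^{\alpha+\kappa},\qquad \lambda\in[\tfrac12,1]\,\epsilon^{\beta+r+\kappa},\qquad \delta=a\lambda,\qquad \Lambda=\log(1/\epsilon),$$
where $\lambda$ is chosen to make $\delta$ a power of two. For some $c>0$,
$$n\epsilon^{d_{\mathcal T}}+n^2\epsilon^{d_{\mathcal T}}\delta^2+n\delta^4+n^{-\gamma'}/\delta\le C\epsilon^c.\tag{A.12}$$
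We use scales $\epsilon_1>\epsilon_2>\cdots$, and drop the subscript $i$ when one scale is under discussion.

Let $\omega\ge0$ be smooth and supported in $[-1,1]^{q_{\mathcal T}}$, with integer translates that sum to one. At each scale take independent uniform signs $\sigma_y$, indexed by the $y\in\mathbb Z^{q_{\mathcal T}}$ with $|\epsilon y|_\infty\le2$. Define
$$\zeta_i(x)=a\,x_e\sum_y\sigma_y\,\omega(x_{\mathcal T}/\epsilon-y),\qquad \bar\pi=\tfrac12\prod_{i\ge1}(1+\zeta_i),\qquad \pi=\bar\pi\Big/\int_Q\bar\pi .$$
Then $\|\zeta_i\|_{C^\alpha(Q)}\le C\epsilon_i^\kappa$.

Given $\theta$, let $\theta^0$ be obtained by rounding $\theta_1$ down to a multiple of $\delta$, and put $t=\theta_1-\theta_1^0$. Take further independent signs $\upsilon_y$ with mean $-t/\delta$, and let $\sigma_y'=\sigma_y\upsilon_y$. The $\sigma'_y$ are uniform and independent of the $\upsilon_y$. Let $\varpi$ be a smooth function with values in $[0,1]$, equal to 1 on the unit ball of $\mathbb R^{d_{\mathcal T}}$ and to 0 outside the ball of radius 2. Set
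$$G_i(z)=\lambda\sum_y\sigma_y'\,\varpi\Big(\frac{z^{\mathcal T}-z^{\mathcal T}_{\theta^0}(\epsilon y)}{\epsilon\Lambda}\Big),\qquad \mathcal A_i=\{\|G_i\|_{C^\beta}\le\epsilon^{\kappa/2}\}.$$

At each $z$, at most $L\epsilon^{-2r}$ terms are nonzero. Apply Hoeffding's inequality on a grid of polynomial size. Every derivative of order $j\le\lceil\beta\rceil$ is then at most $C\lambda\epsilon^{-j-r-\kappa/4}$, outside an event whose probability is smaller than every power of $\epsilon$. By interpolation, $P(\mathcal A_i^c)$ is also smaller than every power of $\epsilon$.

Define the link by
$$f_1(z)=\frac1{8d}\sum_{j\le d}\sin z_j,\qquad f_{i+1}=f_i+1_{\mathcal A_i}G_i\,\partial_1f_i,\qquad f=\lim_if_i .$$
Choose $\epsilon_1$ small. Then choose each $\epsilon_i\le\exp(-1/\epsilon_{i-1})$ so small that $\|f_i\|_{C^{\lceil\beta\rceil+2}}\le\Lambda_i$ for all $\theta$ and all signs. This is possible because $f_i$ involves only earlier scales.

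With these choices, $\bar\pi\in C^\alpha(Q)$ and $1/3\le\bar\pi\le2/3$. Also $|f_i|\le1/4$, and $f$ is as close to $f_1$ in $C^\beta$ as we wish. Since $z_\theta(Q)\supset[-1,1]^d$, condition (A3) holds. Let $Y\in\{-1,1\}$ have conditional mean $f(z_\theta(X))$.

*Step II: reductions.* Fix $R$, let $\theta\in[-R,R]^m$, and consider a large $i$. Draw $4n$ uniform points in $Q$, accept each with probability $\bar\pi(x)$, and record $Y$ at the accepted points. Except with probability $e^{-cn}$, at least $n$ points are accepted, and the first $n$ of them are a sample from the model. Let $\mathbb Q_\theta$ be the law of this experiment, averaged over the prior. We claim that
$$\|\mathbb Q_\theta-\mathbb Q_{\theta^0}\|_{\mathrm{TV}}\le C\epsilon^{c'}\qquad\text{for some }c'>0.\tag{A.13}$$

First delete all scales finer than $\epsilon_i$, and replace $1_{\mathcal A_i}G_i\partial_1f_i$ by $G_i\partial_1f_i$ truncated to $[-1/4,1/4]$. This changes each law by at most $Cn\epsilon_{i+1}^{\kappa/2}+P(\mathcal A_i^c)$.

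Next, $\theta$ and $\theta^0$ have the same roundings at all coarser scales, because the dyadic grids are nested. The joint laws of the coarser signs under $\theta$ and $\theta^0$ differ by at most
$$C\sum_{j<i}\epsilon_j^{-q_{\mathcal T}}\delta_i/\delta_j\le L\delta_i.$$
We may therefore condition on those signs. This fixes $f_i$ and $\pi_0=\frac12\prod_{j<i}(1+\zeta_j)$. We also condition on the $4n$ uniform points.

*Step III: clusters.* Join two points if their values of $z^{\mathcal T}_{\theta^0}$ are within $6\epsilon\Lambda$, and call the connected components clusters. Different clusters involve disjoint sets of signs. Their outcomes are therefore independent under both laws.

The expected number of joined pairs is at most $Ln^2\epsilon^{d_{\mathcal T}}$. Counting trees shows that a cluster of more than $k_0$ points has probability at most $Ln(n\epsilon^{d_{\mathcal T}})^{k_0}$. This is at most $\epsilon$ for a large fixed $k_0$, and we discard that event. Every outcome of a remaining cluster has probability at least $12^{-k_0}$.

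Consider a single point $x$. Whenever $\omega(x_{\mathcal T}/\epsilon-y)\ne0$, the corresponding factor $\varpi$ equals 1 at $z_\theta(x)$. Hence
$$E\zeta_i(x)=EG_i(z_\theta(x))=0,\qquad E\{\zeta_i(x)G_i(z_\theta(x))\}=-a\lambda x_et/\delta=-tx_e .$$
The probability of rejection is $1-\pi_0(x)$ under both laws. Up to a negligible truncation error, the probability of acceptance with response $\pm1$ is
$$\frac{\pi_0(x)}2\big[1\pm\{f_i(z_\theta(x))-tx_e\,\partial_1f_i(z_\theta(x))\}\big]=\frac{\pi_0(x)}2\big\{1\pm f_i(z_{\theta^0}(x))\big\}+O(L\delta^2).$$
Thus the two laws of a single point differ by $O(L\delta^2)$.

For a larger cluster, an outcome has probability $E\{\Psi(\sigma)\Phi_t(\sigma')\}$. Here $\Psi$ is the product of the acceptance and rejection probabilities, and $\Phi_t$ is the product of the response probabilities. The function $\Psi$ does not depend on $t$ and involves boundedly many signs. Expand it as $\sum_S\Psi_S\prod_{y\in S}\sigma_y$. Then $\Psi_S=O(a)$ for $S\ne\emptyset$. For such $S$,
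$$E\Big\{\Phi_t\prod_{y\in S}\sigma_y\Big\}=(-t/\delta)^{|S|}E\Big\{\Phi_t\prod_{y\in S}\sigma_y'\Big\}=O(\lambda),$$
because changing one sign changes $\Phi_t$ by $O(\lambda)$.

For the constant term, the law of $\sigma'$ does not depend on $t$, and $E\|G_i\|_{C^1}\le C$. Hence $|E\Phi_t-E\Phi_0|\le L\delta$. Since $a\lambda=\delta$, the two laws of the cluster differ by $O(L\delta)$.

Squared Hellinger distance is subadditive over independent clusters. On the retained event, its expectation over the points is therefore at most
$$L(n\delta^4+n^2\epsilon^{d_{\mathcal T}}\delta^2).$$
With (A.12), this proves (A.13).

*Step IV: conclusion.* Let $\theta_1$ run over one cell of length $\delta$, with the other coordinates fixed. The law $\mathbb Q_{\theta^0}$ does not change. For any data, the values of $\theta_1$ within $n^{-\gamma'}$ of the estimate form a set of length at most $2n^{-\gamma'}$. By (A.12) and (A.13),
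$$\sum_i\int_{[-R,R]^m}E\,P_{\pi,\theta,f}\big(|\tilde\theta_{n_i}-\theta|\le n_i^{-\gamma'}\big)\,d\theta<\infty$$
for every integer $R$, where $E$ is expectation over the prior.

The law of $\pi$ does not depend on $\theta$. By Fubini's theorem, the probabilities in this sum tend to zero for almost every $\pi$, almost every $\theta$ and almost every $f$ given $(\pi,\theta)$. Fixing one such $\pi$ proves (1).

For (2), take $r=0$, replace $q_{\mathcal T}$ and $d_{\mathcal T}$ by $d$, and replace $z^{\mathcal T}$ by $z$. Then $v=\alpha+\beta+d/2<d$, and the corresponding $\gamma$ is less than $1/2$. Index the signs by the $y\in\mathbb Z^d$ with $|\epsilon y|_\infty\le\Lambda$. In $\zeta_i$ replace $x_{\mathcal T}$ by $z_{\theta^0}(x)$, and in $G_i$ replace $z^{\mathcal T}_{\theta^0}(\epsilon y)$ by $\epsilon y$.

The design now depends on $\theta$, but $\zeta_1,\dots,\zeta_i$ are the same at $\theta$ and at $\theta^0$. Steps II and III and the summability in Step IV therefore apply unchanged. Fubini's theorem gives, for almost every $\theta$, a pair $(\pi,f)$ satisfying (2.4). ∎
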